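# Optimality of Ramsey-Euler Policy with Many Goods: Integrability and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a continuous interior solution of the Ramsey-Euler equations is optimal in a stochastic growth model with $n$ goods. Growth is bounded, small stocks are productive, utility is strictly concave, and Inada and elasticity conditions hold. Production need not be concave. Such a policy is optimal exactly when its shadow prices form a gradient field. If the economy is smooth and the policy keeps all stocks away from zero, this is automatic whenever the entropy of its dynamics is below $\ln(1/\rho)$, where $\rho$ is the discount factor. We prove this for merely continuous policies when the primitives are nondegenerate and shocks are absent or multiplicative with a smooth density. We also prove it for smooth policies under any compactly supported i.i.d. shocks, and there the bound is exact for every $\rho$. With two goods, $C^2$ utility and a nonsingular technology, a $C^1$ policy that keeps stocks away from zero is optimal whatever its entropy. With three goods it need not be.

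**Keywords:** Stochastic growth, many goods, non-convex technology, Euler equation, transversality condition, integrability, entropy.

**JEL Classification:** C61, D9, O41.

## 1 Introduction

In the growth model of Brock and Mirman (1972), a planner facing random productivity divides one good between consumption and investment. Many applications need several goods, such as different kinds of capital or species that help one another to reproduce. Interactions of this kind are also a common source of non-concavity in production. Such models are often solved by finding a consumption function that meets the first order conditions at every state, called a *Ramsey-Euler policy*. One then has to decide whether this function is optimal.

Two things can go wrong. The policy may accumulate too much forever, or it may select critical points that are not global maxima. The classical theory excludes the first by a transversality condition and the second by concavity (Mirman and Zilcha 1975). Mitra and Roy (2017) discovered that, with one good and concave production, continuity of the policy can replace the transversality condition. They asked which conditions do this work in larger classes of models.

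This paper gives an answer for any number of goods, without assuming that production is concave. The standing assumptions are bounded growth, productivity of small stocks, strictly concave utility, and Inada and elasticity conditions. There are three findings.

First, a continuous Ramsey-Euler policy is optimal exactly when its shadow prices are *integrable*, that is, when they form a gradient field (Theorem 1). For continuously differentiable prices, this says that cross effects of stocks on prices are symmetric. A local symmetry thus replaces both the condition at infinity and the concavity of production. The condition is invisible with one good, because every continuous function of one variable is a derivative. It is already needed when two Mitra-Roy economies are placed side by side (Example 1).

Second, in a wide class of smooth economies a continuous Ramsey-Euler policy can fail only by letting some stock approach zero or by being chaotic. If stocks stay away from zero and the entropy of the dynamics is below the discount rate $\ln(1/\rho)$, the policy is globally optimal (Theorem 2). Continuity of the policy suffices when the primitives are nondegenerate and shocks are either absent or multiplicative with a smooth density. For other shocks we assume that the policy is smooth. In that case the threshold is exact for every $\rho$ (Theorem 4).

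Third, the number of goods matters. When the economy is smooth and the matrix of marginal products is nonsingular, a $C^1$ Ramsey-Euler policy that keeps stocks away from zero is always optimal if $n=2$ (Theorem 3). This is false for $n=3$, even with logarithmic utility and output elasticities arbitrarily close to those of a Cobb-Douglas technology (Theorem 4).

The reasoning is as follows. Continuity forces the policy to choose every positive investment vector at some state, so the Ramsey-Euler equations leave no alternative untested. Integrability allows these marginal comparisons to be added up. If it fails, prices have a nonzero integral around some loop of initial stocks. As the economy carries this loop forward, the expected integral grows like $\rho^{-t}$. With bounded prices the loop must be stretched at that rate, which requires entropy. The main difficulty is that a merely continuous policy can give the loop infinite length in a single period.

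The closest results in economics assume convexity or a single good. Mitra and Roy (2022) treat unbounded growth and unproductive technologies with one good, by bounding the propensity to consume. We do not consider those technologies. Dasgupta and Mitra (1999) dispense with transversality in a class of linear multisector models. Scheidegger and Surbek (2026) do so in concave problems whose stocks and prices are bounded on the reachable set. Theorem 4 shows that such bounds are not enough without concavity. For one good and non-concave production, Amir, Mirman and Perkins (1991) give optimality conditions that involve the value function. Montrucchio and Sorger (1996) and Mitra (1998) bound the entropy of *optimal* policies of concave problems in terms of the discount rate. Theorem 2 runs the other way and deduces optimality from low entropy.

Several ideas come from mechanics. The principle behind Theorem 1 is Weierstrass's method of fields of extremals, by which orbits on an invariant gradient graph minimize action (MacKay, Meiss and Stark 1989; Marò and Sorrentino 2017 treat discounting). The closest precedent for Theorems 2 and 3 is Arnaud and Féjoz (2021, Propositions 3 and 4). For conformally symplectic diffeomorphisms, they prove the counterpart of integrability on closed invariant $C^1$ surfaces, by an area argument. They also prove it on smooth invariant manifolds of low entropy, by the theory of Yomdin (1987). Our proofs for differentiable policies adapt these two arguments. Their results need a differentiable invariant manifold, so the continuous cases of Theorem 2 require further arguments.

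Section 2 describes the model and Section 3 states the optimality conditions, which are proved in Section 4. Section 5 shows that the restrictions on entropy and dimension are needed. Section 6 concludes, and Section 7 proves two lemmas.

## 2 The Model

There are $n$ goods, and time runs over $t=0,1,\dots$. Write $P=\mathbb R^n_{++}$ and $e=(1,\dots,1)$. Vectors are ordered by coordinates, and $x\ll y$ means $y-x\in P$. Given the stock $y_t$, the agent chooses consumption $c_t\ge0$ and investment $x_t\ge 0$ subject to

$$c_t+x_t\le y_t,\qquad y_{t+1}=f(x_t,r_{t+1}).\tag{F}$$

### 2.1 Production

**(R.1)** The shocks $r_t$ are i.i.d., and their support $I$ is a compact metric space.

**(T.1)** The function $f:\mathbb R^n_+\times I\to\mathbb R^n_+$ is continuous, is non-decreasing in $x$, and maps $P\times I$ into $P$. Its Jacobian $Df$ with respect to $x$ exists and is continuous on $P\times I$, and never has a zero column.

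**(T.2)** There are $\eta>0$ and $0<a<K$ such that, for all $r\in I$,
$$f(se,r)\ge(1+\eta)se\ \text{ if }0<s\le a,\qquad f(se,r)\le se\ \text{ if }s\ge K.$$

The economy is *deterministic* if $I$ is a singleton.

### 2.2 Preferences

The discount factor is $\rho\in(0,1)$. The utility function $u:P\to\mathbb R$ satisfies the following conditions.

**(U.1)** It is $C^1$ and strictly concave, $\nabla u(P)=P$, and $|\nabla u(c)|\to\infty$ as $c$ tends to a boundary point of $P$.

**(U.2)** The ratio $c\cdot\nabla u(c)/(1+|u(c)|)$ is bounded on bounded subsets of $P$.

On the boundary we put $u(c)=\lim_{s\downarrow0}u(c+se)$, which may be $-\infty$. We also impose an Inada condition on the return to investment.

**(U.3)** If $x^k\in P$ converges to a boundary point $\bar x$, $r^k\in I$ and $0\ll c^k\le f(x^k,r^k)$, then
$$\sum_{i:\,\bar x_i=0}\big[Df(x^k,r^k)^\top\nabla u(c^k)\big]_i\to\infty .$$

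Sums of logarithmic and isoelastic utilities satisfy (U.1) and (U.2). For $u=\sum_i\ln c_i$, (U.3) holds if the elasticity sums $\sum_j\partial\ln f_j/\partial\ln x_i$ are bounded away from zero. All six assumptions are maintained throughout. For $n=1$ they ask more of utility than Mitra and Roy (2017) do, and they add continuity in the shock.

We use Brouwer's theorem on invariance of domain: a continuous injective map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is open. It shows in particular that the demand function $C=(\nabla u)^{-1}:P\to P$ is continuous.

### 2.3 The Optimization Problem

A process is *feasible* from $y\in P$ if it is adapted to the shocks, starts at $y_0=y$ and satisfies (F). By (T.2), it obeys $y_t\le K(y)e$, where $K(y)=\max\{K,y_1,\dots,y_n\}$. Its payoff $E\sum_t\rho^tu(c_t)$ is therefore well defined in $[-\infty,\infty)$. It is *optimal* if no process feasible from $y$ has a higher payoff. For small $\delta>0$, investing $\delta e$ in every period gives a finite payoff.

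### 2.4 The Optimal Consumption Function

An *interior consumption function* is a Borel map $c:P\to P$ with $c(y)\ll y$. Its investment function, law of motion and shadow prices are
$$x(y)=y-c(y),\qquad g(y,r)=f(x(y),r),\qquad p(y)=\nabla u(c(y)).$$
It is *optimal* if the process it generates is optimal from every $y\in P$.

## 3 Main Results

### 3.1 Some definitions

Given an interior consumption function, define the marginal value of investing $\xi\in P$ by
$$q(\xi)=\rho E\big[Df(\xi,r)^\top p(f(\xi,r))\big].$$
The function $c$ is a *Ramsey-Euler policy* if
$$p(y)=q(x(y))\quad\text{for all }y\in P.\tag{RE}$$

Its prices are *integrable* if $p=\nabla W$ for some $C^1$ function $W$ on $P$. For continuous $p$, this means that $\oint_\gamma p\cdot dy=0$ for every closed polygon $\gamma$ in $P$. For $C^1$ prices, it means that $\partial p_i/\partial y_j=\partial p_j/\partial y_i$ for all $i,j$.

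A set $S$ is *invariant* if $g(S\times I)\subset S$. The policy is *persistent* if every compact subset of $P$ lies in a compact invariant subset of $P$.

Let $c$ be continuous and persistent, and let $S\subset P$ be compact and invariant. Fix the shocks $r_1,\dots,r_T$. Let $N_T(S,\varepsilon)$ be the largest number of initial stocks in $S$ such that any two of their paths are more than $\varepsilon$ apart at some date $t\le T$. This is a bounded, lower semicontinuous function of the shocks. The *entropy* of the policy is
$$h(c)=\sup_{S,\ \varepsilon>0}\ \limsup_{T\to\infty}\frac1T\ln E\,N_T(S,\varepsilon).$$
In a deterministic economy this is the usual topological entropy of $g$ on compact invariant sets.

The economy is *smooth* if $u$ and $f(\cdot,r)$ are $C^\infty$ on $P$, with all $x$-derivatives of $f$ continuous on $P\times I$. A smooth economy is *regular* if $D^2u$ and $Df$ are everywhere nonsingular.

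### 3.2 Main Results: Conditions for Optimality

The following lemma, proved in the Appendix, isolates what continuity contributes.

**Lemma 1.** *If $c$ is a continuous Ramsey-Euler policy, then $x(\cdot)$ is a homeomorphism of $P$ onto $P$, with inverse $Y(\xi)=\xi+C(q(\xi))$.*

**Theorem 1.** *For a continuous interior consumption function $c$, the following are equivalent:*

*(a) $c$ satisfies (RE) and its prices are integrable;*

*(b) $c$ is optimal.*

*At most one continuous interior consumption function has these properties. If each $f(\cdot,r)$ is concave, then every optimal interior consumption function is continuous.*

Theorem 1 allows stocks to approach zero and prices to be unbounded. For persistent policies, the next result often removes the need to check integrability at all.

**Theorem 2.** *Let $c$ be a continuous, persistent Ramsey-Euler policy in a smooth economy. Suppose that one of the following holds:*

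*(i) the economy is regular and deterministic;*

*(ii) the economy is regular and $f_i(x,r)=r_if_i^0(x)$ for each good $i$, where the shock vector $r$ has a $C^\infty$ density with compact support in $P$;*

*(iii) $c$ is $C^\infty$.*

*If $h(c)<\ln(1/\rho)$, then $c$ is optimal.*

**Corollary 1.** *In a smooth, regular, deterministic economy, a continuous, persistent Ramsey-Euler policy is optimal if each of its paths converges to a steady state or to a periodic cycle.*

Indeed, every recurrent point is then periodic, so every ergodic invariant probability is carried by a cycle. Topological entropy is the supremum of the entropies of these probabilities (Walters 1982, Chapter 8), and hence $h(c)=0$. The corollary permits any number of steady states and cycles, and requires no comparison of payoffs among them.

**Theorem 3.** *Let $n=2$, let $u$ be $C^2$ and let $Df$ be everywhere nonsingular. Then every persistent $C^1$ Ramsey-Euler policy is optimal.*

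A continuous persistent policy has bounded prices along its paths, so it satisfies the transversality condition $\rho^tE[p(y_t)\cdot x_t]\to0$. The substance of Theorems 2 and 3 is that $f$ need not be concave.

**Remark 1.** Persistence can often be read from the primitives. Suppose that $\min_{j,r}f_j(se,r)/s\to\infty$ as $s\downarrow0$, and that $x(y)\ge\lambda y$ for some $\lambda>0$. Then the box $[se,s'e]$ is invariant for all small $s$ and large $s'$. If $u=\sum_i\ln c_i$ and the elasticity sums of Section 2.2 are at least $b>0$, then (RE) gives $x_i(y)/c_i(y)\ge\rho b$. In that case such a $\lambda$ exists for every Ramsey-Euler policy.

### 3.3 Non-Optimal Ramsey-Euler Policy: An Example

Continuity alone is not enough with two goods, even when the technology is convex and the goods do not interact.

**Example 1.** Let
$$\rho=\tfrac18,\qquad u(c)=\ln c_1-\frac1{c_2},\qquad f(x)=\Big(\sqrt{x_1},\ \frac{2x_2}{1+x_2}\Big).$$
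The assumptions of Section 2 hold, and each good taken alone satisfies those of Mitra and Roy (2017). The second good belongs to the family of Benhabib and Rustichini (1994). For $b\ge0$, put
$$\tau=\frac1{y_2}+\frac12,\qquad m=\frac{16}{15}+b\tau^4,\qquad c(y)=\Big(\frac{y_1}{m},\ \frac34y_2\Big).$$

Let primes denote next period's values. The marginal product of good 2 is $(y_2')^2/(2x_2^2)$, and $x_2=y_2/4$. Both sides of its Ramsey-Euler equation therefore equal $16/(9y_2^2)$. After multiplication by $x_1$, the equation for good 1 reads $m-1=m'/16$. It holds because $\tau'=2\tau$.

Thus each $b\ge 0$ gives a real analytic Ramsey-Euler policy. But $\partial p_2/\partial y_1=0$, whereas $\partial p_1/\partial y_2\ne0$ if $b>0$. By Theorem 1, only $b=0$ is optimal. The vanishing stock of good 2 acts as a clock that times the overaccumulation of good 1. The economy is smooth and regular and every path converges, so persistence cannot be omitted from Corollary 1 or Theorem 3. ■

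## 4 Proof of Main Results

### 4.1 Proof of Theorem 1

Suppose that (a) holds, and let $p=\nabla W$. The function $W$ is increasing. Put $G(\xi)=\rho E\,W(f(\xi,r))$. It is increasing and $C^1$ on $P$, with $\nabla G=q$. We show in turn that the policy solves a one period problem, that $W$ solves the Bellman equation, and that $W$ is the maximal payoff.

**Step 1: $x(y)$ maximizes $v(\xi)=u(y-\xi)+G(\xi)$ over $0\ll\xi\ll y$.**

A critical point satisfies $\nabla u(y-\xi)=q(\xi)$, that is, $y=Y(\xi)$. By Lemma 1, the only critical point is $x(y)$. It remains to show that $v$ attains a maximum on the open box.

Let $b(\xi)=\sum_i[\ln(\xi_i/y_i)+\ln(1-\xi_i/y_i)]\le0$. Since $v\le u(y)+G(y)$, the function $v+b/k$ has a maximizer $\xi^k$ for every $k\ge1$. With $c^k=y-\xi^k$, the first order conditions are
$$q_i(\xi^k)+\frac1{k\xi_i^k}=\partial_iu(c^k)+\frac1{kc^k_i},\qquad i=1,\dots,n.\tag{1}$$
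We have $v(\xi^k)\ge v(y/2)+b(y/2)$, so $u(c^k)$ is bounded. By (U.2), so is $c^k\cdot\nabla u(c^k)$.

Pass to a subsequence with $\xi^k\to\bar\xi$. If $\bar\xi_i=0$, then $c^k_i\to y_i>0$, and (1) shows that $q_i(\xi^k)$ is bounded. But if $\bar\xi$ were on the boundary of $P$, (U.3) would give $\sum_{i:\bar\xi_i=0}q_i(\xi^k)\to\infty$. Hence $\bar\xi\in P$.

The left side of (1) now converges, so $\nabla u(c^k)$ is bounded. By (U.1), $\bar\xi\ll y$. Letting $k\to\infty$ in $v(\xi^k)\ge v(\xi)+b(\xi)/k$ shows that $\bar\xi$ maximizes $v$.

**Step 2: The Bellman equation.**

Let $\widehat W(y)$ be the maximum in Step 1. For $y'$ near $y$, each of $x(y)$ and $x(y')$ is available at both stocks, so
$$u(y'-x(y))-u(y-x(y))\ \le\ \widehat W(y')-\widehat W(y)\ \le\ u(y'-x(y'))-u(y-x(y')).\tag{2}$$
By continuity of $x(\cdot)$, both bounds equal $p(y)\cdot(y'-y)+o(|y'-y|)$. Thus $\nabla\widehat W=p$, and $\widehat W-W$ is constant. Adding a constant to $W$ adds $\rho$ times that constant to $\widehat W$, so we can normalize $W$ to obtain $W=\widehat W$. Then
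$$W(y)\ge u(y-\xi)+\rho E\,W(f(\xi,r))\quad\text{for }0\ll\xi\le y,\tag{3}$$
with equality at $\xi=x(y)$. When $y-\xi$ is on the boundary, (3) follows by taking limits along $\xi-se$.

**Step 3: Optimality.**

Fix $y\in P$. Under the policy, each $y_t$ ranges over a compact subset of $P$. Iterating the equality in (3) gives
$$W(y)\le E\sum_{t<T}\rho^tu(c(y_t))+\rho^TW(K(y)e).$$
By monotone convergence, the payoff of the policy is at least $W(y)$.

Now take any feasible process $(y_t,c_t,x_t)$ from $y$ with finite payoff. We must show that its payoff is at most $W(y)$. For $0<\delta\le a$ with $(1+\eta)\delta e\le y$, define
$$x_t^\delta=\max\{x_t,\delta e\},\qquad y^\delta_0=y,\qquad y^\delta_{t+1}=f(x^\delta_t,r_{t+1}),\qquad c_t^\delta=y_t^\delta-x_t^\delta,$$
where maxima are taken by coordinates. By (T.1) and (T.2),
$$\max\{y_t,(1+\eta)\delta e\}\le y_t^\delta\le K(y)e .$$
Put $\kappa=\eta/(1+\eta)$. If $x_{t,i}\ge\delta$, then $c^\delta_{t,i}\ge c_{t,i}$. Otherwise $c^\delta_{t,i}=y^\delta_{t,i}-\delta\ge\max\{c_{t,i}-\delta,\kappa c_{t,i}\}$. Hence $c_t^\delta\ge\lambda^\delta_tc_t$ for random numbers $\lambda_t^\delta\in[\kappa,1]$ that tend to 1 as $\delta\downarrow0$. The modified process stays in one compact subset of $P$, so iterating (3) gives
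$$W(y)\ge E\sum_t\rho^tu(c_t^\delta).\tag{4}$$

Let $U=1+u(2K(y)e)-u$. On the box $0\ll c\le2K(y)e$ we have $U\ge1$, and (U.2) gives $c\cdot\nabla u(c)\le AU(c)$ for some constant $A$. Integrating $\frac{d}{ds}\ln U(sc)\ge-A/s$ yields
$$U(\lambda c)\le\lambda^{-A}U(c)\quad\text{for }0<\lambda\le1.$$
By taking limits, this extends to all $0\le c\le K(y)e$. Therefore $U(c^\delta_t)\le(\lambda^\delta_t)^{-A}U(c_t)\le\kappa^{-A}U(c_t)$. Dominated convergence and (4) now give $W(y)\ge E\sum_t\rho^tu(c_t)$. This proves (b).

**Step 4: The remaining assertions.**

Let $c$ be an optimal interior consumption function, and let $V(y)$ be its payoff, which is finite. From any $y'\gg x(y)$ the agent can invest $x(y)$ and then follow $c$. So $V$ satisfies the left inequality in (2).

If $c$ is continuous, exchanging $y$ and $y'$ gives the right inequality for $y'$ near $y$. Hence $\nabla V=p$. Moreover $x(y)$ maximizes $u(y-\xi)+\rho E\,V(f(\xi,r))$, and the first order condition is (RE). Thus (b) implies (a). Uniqueness follows from $c=C\circ\nabla V$.

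Finally, if $f$ is concave then $V$ is concave. By the left inequality in (2), a differentiable function with gradient $p(y)$ touches $V$ from below at $y$. So $V$ is differentiable with $\nabla V=p$, as in Benveniste and Scheinkman (1979). A differentiable concave function is $C^1$, and so $c=C\circ\nabla V$ is continuous. ■

### 4.2 Proof of Theorem 2

The proof rests on a general lemma. It says that the points whose orbits stay close to a given orbit can be covered by few well behaved pieces. This is Yomdin's covering argument, with one added property that we need in case (i). Call a map from a cube in $\mathbb R^d$ into $\mathbb R^d$ *ordered* if its first coordinate is a non-decreasing function of the first variable alone. Compositions of ordered maps are ordered.

**Lemma 2.** *Let $\mathcal F$ be a family of $C^\infty$ maps from an open ball around $0\in\mathbb R^m$ into $\mathbb R^m$. Suppose that they fix $0$ and that their derivatives of each order are uniformly bounded. Given $d\le m$ and $\delta>0$, there are $J\in\mathbb N$, $B$ and $\varepsilon_0>0$ with the following property.*

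*Let $0<\varepsilon<\varepsilon_0$, let $T$ be a multiple of $J$, and let $\iota:\mathbb R^d\to\mathbb R^m$ be an affine isometric embedding. Let $F_1,\dots,F_T\in\mathcal F$, and put $F^{(t)}=F_t\circ\dots\circ F_1\circ\iota$, with $F^{(0)}=\iota$. Then the set*
$$\{w:\ |F^{(t)}(w)|\le\varepsilon\text{ for }t=0,\dots,T\}$$
*is covered by the images of at most $B\exp(\delta T)$ ordered maps $\psi:[0,1]^d\to\mathbb R^d$. For each of them, $F^{(t)}\circ\psi$ is defined for all $t\le T$, and both $F^{(0)}\circ\psi$ and $F^{(T)}\circ\psi$ are 1-Lipschitz and bounded in norm by $3\varepsilon$.*

We call these maps *charts*. We first deduce the theorem from the lemma.

**Proof of Theorem 2.** By Theorem 1, it suffices to show that prices are integrable. Choose $\delta>0$ with $h(c)+\delta<\ln(1/\rho)$. For every compact invariant $S$ and every $\varepsilon>0$,
$$\rho^T\exp(\delta T)\,E\,N_T(S,\varepsilon)\to0.\tag{5}$$
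Given the shocks, take a largest family of paths as in the definition of $N_T(S,\varepsilon)$, and call its members *reference paths*. Every path from $S$ stays within $\varepsilon$ of some reference path up to date $T$. Below, $T$ runs through multiples of $J$. We begin with the simplest case.

**Case (iii).** By (RE) and the chain rule,
$$p-\rho E\big[Dg^\top\,p\circ g\big]=p-Dx^\top p=\nabla(u\circ c).\tag{6}$$
Let $\gamma$ be a closed polygon, contained in a compact invariant set $S$, and let $\gamma_T$ be its image after $T$ periods. Iterating (6) gives
$$\oint_\gamma p\cdot dy=\rho^TE\oint_{\gamma_T}p\cdot dy.$$
Apply Lemma 2 with $d=1$ to the maps $v\mapsto g(y+v,r)-g(y,r)$, for $y\in S$ and $r\in I$. Do so along each reference path, with $\iota$ parametrizing a side of $\gamma$ relative to the starting point of that path. Each chart covers an interval whose image at date $T$ has length at most 1. So the image of each side has length at most $B\exp(\delta T)N_T(S,\varepsilon)$. Since $p$ is bounded on $S$, (5) shows that the integral is zero.

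**Case (i).** Now $\gamma_T$ may have infinite length. We replace the prices along $\gamma$ by nearby prices whose Euler paths are better behaved.

*Sub-step a. The Euler map.* On the open set $O=\{(y,\pi)\in P\times P:\ C(\pi)\ll y\}$ define
$$F(y,\pi)=\Big(f(\xi),\ \rho^{-1}\big(Df(\xi)^\top\big)^{-1}\pi\Big),\qquad \xi=y-C(\pi).$$
By regularity, $F$ is $C^\infty$. By (RE), $F(y,p(y))=(g(y),p(g(y)))$. If $(y',\pi')=F(y,\pi)$, then
$$\rho\,\pi'\cdot dy'=\pi\cdot d\xi=\pi\cdot dy-d\,u(C(\pi)).$$
Let $\Gamma$ be any closed Lipschitz curve on which $F$ can be iterated $T$ times, and let $\Gamma_T$ be its image. It follows that
$$\oint_\Gamma\pi\cdot dy=\rho^T\oint_{\Gamma_T}\pi\cdot dy.\tag{7}$$

*Sub-step b. Covering the graph of prices.* Take $\gamma\subset S$ as before, and let $\Lambda=\{(y,p(y)):y\in S\}$. This is a compact subset of $O$ with $F(\Lambda)\subset\Lambda$. We use Lemma 2 with $d=n+1$ and the maps $v\mapsto F(\lambda+v)-F(\lambda)$, for $\lambda\in\Lambda$. Fix $\varepsilon<\varepsilon_0$. Choose $\varepsilon'>0$ so that points of $S$ within $\varepsilon'$ of each other give points of $\Lambda$ within $\varepsilon$ of each other.

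Parametrize a side of $\gamma$ by arc length, as $y(s)$ for $0\le s\le l$. For a reference path of precision $\varepsilon'$ that starts at $\bar y$, take
$$\iota(s,\pi)=(y(s),\pi)-(\bar y,p(\bar y)).$$
Lemma 2 then covers all the points $z(s)=(s,p(y(s)))$ by at most
$$M_T=B\exp(\delta T)N_T(S,\varepsilon')$$
charts $\psi_j$. The sets $A_j=\{s\in[0,l]:z(s)\in\operatorname{im}\psi_j\}$ are closed and cover $[0,l]$.

*Sub-step c. A curve that uses each chart at most once.* Put $s_0=0$. Given $s_i<l$, one of the finitely many sets $A_j$ contains a sequence strictly decreasing to $s_i$, and so contains $s_i$. Let $s_{i+1}=\max A_j>s_i$. This $j$ cannot be selected again, so we reach $l$ in at most $M_T$ steps.

Join preimages of $z(s_i)$ and $z(s_{i+1})$ under $\psi_j$ by a straight segment in the cube. Map the segment by $\psi_j$, and then by $(s,\pi)\mapsto(y(s),\pi)$. Because $\psi_j$ is ordered, $s$ moves monotonically from $s_i$ to $s_{i+1}$ along the resulting arc. These arcs, for all sides of $\gamma$, form a closed Lipschitz curve $\Gamma$ to which (7) applies.

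*Sub-step d. Comparing the integrals.* Each arc has diameter at most $6\varepsilon$ and begins on the graph of $p$. Hence $|\pi-p(y)|\le6\varepsilon+\omega(6\varepsilon)$ on $\Gamma$, where $\omega$ is the modulus of continuity of $p$ on $S$. Since the $y$-coordinate of $\Gamma$ traverses $\gamma$ without turning back,
$$\Big|\oint_\gamma p\cdot dy-\oint_\Gamma\pi\cdot dy\Big|\le\big(6\varepsilon+\omega(6\varepsilon)\big)\operatorname{length}(\gamma).$$
At date $T$, each arc has length at most $\sqrt{n+1}$ and lies within $3\varepsilon$ of $\Lambda$. By (7), $|\oint_\Gamma\pi\cdot dy|$ is at most a constant times $\rho^TM_T$. This tends to zero by (5). Letting first $T\to\infty$ and then $\varepsilon\to0$ gives $\oint_\gamma p\cdot dy=0$.

**Case (ii).** Today's prices no longer determine tomorrow's, so there is no Euler map. We use instead the fact that the dynamics are smooth backward in time.

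*Sub-step a. Smooth inverse branches.* Substitute $y_i=r_if^0_i(\xi)$ in the integral that defines $q(\xi)$. Then $\xi$ enters only through smooth factors, so $q$ is $C^\infty$. By Lemma 1, $Y$ is a $C^\infty$ homeomorphism of $P$, though $DY$ may be singular. Moreover
$$p\circ Y=q,\qquad DY^\top q=q+\nabla(u\circ C\circ q).\tag{8}$$

Let $R_{y,r}$ be the local inverse of $f(\cdot,r)$ at $x(y)$, followed by $Y$. It sends $g(y,r)$ to $y$. For $y$ in a compact set $S$ and $r\in I$, the maps $v\mapsto R_{y,r}(g(y,r)+v)-y$ form a family as in Lemma 2. By uniform continuity of $x(\cdot)$, if $y'\in S$ is close enough to $y$, then $R_{y,r}$ and $R_{y',r}$ agree near $g(y',r)$.

*Sub-step b. Transporting test fields.* Call $Z$ a *test field* if it is a $C^\infty$, divergence-free vector field with compact support in $P$. It suffices to prove that $\int p\cdot Z=0$ for all test fields. Indeed, this gives $\partial_jp_i=\partial_ip_j$ in the sense of distributions, and mollification then shows that $p$ has zero integral around closed polygons.

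Write $\operatorname{adj}$ for the adjugate matrix. By Piola's identity, $Z^*=\operatorname{adj}(DY)\,Z\circ Y$ is a test field. Since $Y$ has degree $\pm1$, a change of variables and (8) give
$$\pm\int p\cdot Z=\int q\cdot DY\,Z^*=\int q\cdot Z^*=\rho E\int p\cdot Z_1,$$
where
$$Z_1(y)=\sum_{\xi:\ f(\xi,r)=y}\frac{Df(\xi,r)Z^*(\xi)}{|\det Df(\xi,r)|}.$$
The field $Z_1$ is smooth and compactly supported because $f(\cdot,r)$ is a local diffeomorphism. It is divergence-free because $\int\nabla\chi\cdot Z_1=\int\nabla(\chi\circ f)\cdot Z^*=0$ for every smooth $\chi$. We can therefore iterate the construction and obtain
$$\Big|\int p\cdot Z\Big|\le\rho^T\max_S|p|\ E\int|Z_T|,\tag{9}$$
where $S$ is a compact invariant set containing the support of $Z$.

Each term of $Z_1$ equals $\pm\operatorname{adj}(DR)\,Z\circ R$ for the corresponding inverse branch $R$. So $Z_T(y)$ is a sum of terms of this form, one for each path from the support of $Z$ that reaches $y$ at date $T$. In each term, $R$ is the composition of the inverse branches along that path.

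*Sub-step c. Bounding the transported field.* Take $\varepsilon$ small. Let $R_j$ be the composition of the inverse branches along reference path $j$. Let $U_j$ be the set of terminal points whose backward orbit under these branches stays within $\varepsilon$ of that path. By sub-step a, a path from $S$ that stays within $\varepsilon$ of reference path $j$ ends in $U_j$, is determined by its end point, and has $R_j$ as its composed inverse branch. Thus
$$\int|Z_T|\le\max|Z|\sum_j\int_{U_j}\|\operatorname{adj}DR_j\|.$$
Apply Lemma 2 with $d=m=n$, taking the dates in reverse order. For each chart $\psi$ of $U_j$, almost everywhere,
$$(\det D\psi)\,(\operatorname{adj}DR_j)\circ\psi=D\psi\ \operatorname{adj}D(R_j\circ\psi).$$
The right side has norm at most 1. By the area formula, each chart contributes at most 1 to the integral over $U_j$. Hence
$$\int|Z_T|\le\max|Z|\,B\exp(\delta T)N_T(S,\varepsilon).$$
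Together with (5) and (9), this gives $\int p\cdot Z=0$. ■

We now turn to Lemma 2. Let $Q=(0,1)^d$, and let $\|\sigma\|_k$ be the supremum of the operator norms of the derivatives of $\sigma$ of orders $1,\dots,k$. We use the algebraic lemma of Yomdin (1987) and Gromov (1987), in the cellular form proved by Binyamini and Novikov (2021).

**Algebraic lemma.** *Given $k,d,m$, there is $A$ with the following property. For every polynomial map $\Theta:\mathbb R^d\to\mathbb R^m$ of degree at most $k$, the set $\{w\in Q:|\Theta(w)|\le2\}$ is the union of the images of at most $A$ ordered $C^k$ maps $\phi:Q\to Q$ with $\|\phi\|_k\le A$ and $\|\Theta\circ\phi\|_k\le A$.*

Binyamini and Novikov parametrize any bounded semialgebraic map on a subset of a cube by finitely many *cellular* maps with bounded derivatives. These are defined on products of open intervals and points. Their $i$-th coordinate depends only on the first $i$ variables and increases in the $i$-th. Adding dummy variables makes them ordered maps on $Q$. The bound is uniform in $\Theta$ because its coefficients, mapped semialgebraically into $(0,1)$, can be placed as leading variables.

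**Proof of Lemma 2.**

**Step 1: One reparametrization.** Let $\sigma:Q\to\mathbb R^m$ satisfy $\|\sigma\|_k\le M$, where $M\ge1$. We claim that $\{|\sigma|\le1\}$ is covered by the images of at most $A_1M^{d/k}$ ordered maps $\phi:Q\to Q$ such that
$$\|\phi\|_k\le1,\qquad\|\sigma\circ\phi\|_k\le1,\qquad|\sigma\circ\phi|\le3.\tag{10}$$
Here $A_1$ depends only on $k,d,m$.

Cover $Q$ by at most $(3/\lambda)^d$ open subcubes of side $\lambda=M^{-1/k}/\sqrt d$, and rescale each to $Q$. On each of them, $\sigma$ is the sum of its Taylor polynomial $\Theta$ of degree $k-1$ at the center and a remainder whose derivatives of orders $0,\dots,k$ are at most 1. Hence
$$\{|\sigma|\le1\}\subset\{|\Theta|\le2\}\subset\{|\sigma|\le3\}.$$
Apply the algebraic lemma to $\Theta$. By the chain rule, $\|\phi\|_k$ and $\|\sigma\circ\phi\|_k$ are bounded in terms of $k,d,m$. One more subdivision into a bounded number of subcubes gives (10). The rescalings are ordered, so the claim follows.

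**Step 2: Iteration.** Let $L\ge1$ bound the first derivatives in $\mathcal F$. Choose $k$ with $(d/k)\ln L\le\delta/2$. By the chain rule there is $A_2\ge1$, depending only on $k$, such that $\|H\circ\sigma\|_k\le A_2\|H\|_k$ whenever $\|\sigma\|_k\le1$. Choose $J$ with $\ln(A_1A_2^{d/k})\le\delta J/2$.

For small $\varepsilon$, all the maps
$$H_j(v)=\varepsilon^{-1}F_{(j+1)J}\circ\dots\circ F_{jJ+1}(\varepsilon v)$$
are defined on $|v|<4$ and satisfy $\|H_j\|_k\le L^J$. This is because their derivatives of order $i$ carry the factor $\varepsilon^{i-1}$. This requirement determines $\varepsilon_0$.

The set to be covered has diameter at most $2\varepsilon$. It therefore lies in $\psi_0(Q)$ for a map $\psi_0(w)=w_0+3\varepsilon w$. Apply Step 1 to $\varepsilon^{-1}\iota\circ\psi_0$ with $M=3$. This gives at most $B=A_13^{d/k}$ ordered maps $\psi=\psi_0\circ\phi$ that cover the set. For $j=0$, each of them makes $\sigma=\varepsilon^{-1}F^{(jJ)}\circ\psi$ satisfy $|\sigma|\le3$ and $\|\sigma\|_k\le1$.

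Given such a cover at stage $j$, apply Step 1 to each $H_j\circ\sigma$, with $M=A_2L^J$, and replace $\psi$ by the maps $\psi\circ\phi$. These form such a cover at stage $j+1$. The number of maps is multiplied by at most $A_1(A_2L^J)^{d/k}\le\exp(\delta J)$.

After $T/J$ stages, $F^{(0)}\circ\psi$ and $F^{(T)}\circ\psi$ are $3\varepsilon$-Lipschitz and bounded by $3\varepsilon$. We may assume that $3\varepsilon\le1$. Extending each $\psi$ continuously to the closed cube completes the proof. ■

### 4.3 Proof of Theorem 3

The determinant of $Df(\cdot,r)$ has constant sign. After exchanging the two outputs if necessary, it is positive. The entries are non-negative, so the diagonal entries are then positive too. A differentiable map on a rectangle whose Jacobian has positive principal minors is injective (Gale and Nikaido 1965). So $f(\cdot,r)$ is injective on $P$, and by Lemma 1 so is $g(\cdot,r)$.

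Let $\zeta=\partial_1p_2-\partial_2p_1$. Identity (6) holds for $C^1$ policies. Taking its curl in the sense of distributions gives
$$\zeta=\rho E\big[(\zeta\circ g)\det Dg\big].$$
For a compact invariant set $S$, injectivity now yields
$$\int_S|\zeta|\le\rho E\int_{g(S,r)}|\zeta|\le\rho\int_S|\zeta|.$$
By persistence and continuity, $\zeta=0$ on $P$. Theorem 1 applies. ■

## 5 Non-optimal Persistent Ramsey-Euler Policy

With three goods, a Ramsey-Euler policy can be smooth, satisfy the transversality condition, keep all stocks away from zero, and still fail to be optimal.

**Theorem 4.** *Let $\rho,\alpha\in(0,1)$ and $\nu>0$. There is a smooth three-good economy with a $C^\infty$, persistent Ramsey-Euler policy $c$ that is not optimal. In this economy $u=\sum_i\ln c_i$, the function $f$ is homogeneous of degree $\alpha$, and every elasticity $\partial\ln f_j/\partial\ln x_i$ is within $\nu$ of $\alpha/3$. In addition, either one of the following can be arranged:*

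*(a) the economy is deterministic and regular;*

*(b) $h(c)=\ln(1/\rho)$, and the shock takes at most two values (one value if $1/\rho$ is an integer).*

Part (a) shows that Theorem 3 stops at two goods, and that Theorem 2(i) needs a restriction on entropy. Part (b) shows that the bound in Theorem 2(iii) is exact.

In the spirit of Boldrin and Montrucchio (1986), we choose the dynamics first and then build the economy. The next lemma is proved in the Appendix. Identify $\mathbb R^2$ with the plane $\Delta=\{z\in\mathbb R^3:e\cdot z=0\}$, and let $\Pi$ be the orthogonal projection onto $\Delta$. Logarithms of vectors are taken by coordinates.

**Lemma 3.** *Let $I$ be finite. Let $\Phi_r:\mathbb R^2\to\mathbb R^2$ be bounded $C^\infty$ maps with $D\Phi_r(w)\to0$ as $|w|\to\infty$. Let $\beta$ be a bounded $C^\infty$ vector field on $\mathbb R^2$ with bounded derivative. Suppose that $\beta$ is not a gradient, but that*
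$$\beta-\rho E\big[D\Phi_r^\top\,\beta\circ\Phi_r\big]\tag{11}$$
*is one. Then there are an economy and a policy with the properties listed before (a) in Theorem 4. Moreover, for some $\varepsilon>0$ and some continuous function $k$, the coordinates $w=\varepsilon^{-1}\Pi\ln y$ and $\lambda=e\cdot\ln y/3$ evolve by*
$$w'=\Phi_r(w),\qquad\lambda'=\alpha\lambda+k(w).$$
*The economy is regular if every $D\Phi_r$ is everywhere nonsingular.*

The two examples below prove parts (a) and (b), respectively.

**Example 2.** Let $\Sigma$ be a radial diffeomorphism of $\mathbb R^2$ onto the open disc of radius 2. Take it to be the identity on the unit disc and equal to $(2-1/|w|)\,w/|w|$ for $|w|\ge2$. Put $\Phi=\Phi^0\circ\Sigma$, where
$$\Phi^0(s,t)=\sqrt{\frac{t+3}5}\ \Big(\cos\frac{10s}\rho,\ -\sin\frac{10s}\rho\Big).$$
Direct calculation gives $\det D\Phi^0=1/\rho$. So $D\Phi$ is everywhere nonsingular, $\Phi$ takes values in the unit disc, and $\det D\Phi=1/\rho$ on that disc. Also, $D\Phi$ vanishes at infinity and $D^2\Phi$ is bounded.

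Write $\Phi=(\Phi^1,\Phi^2)$ and let $\beta=\rho\,\Phi^1\nabla\Phi^2$. Its curl is $\rho\det D\Phi$, which equals 1 on the unit disc. Hence $\beta$ is not a gradient. The curl of (11) is
$$\rho\det D\Phi-\rho\,\big((\operatorname{curl}\beta)\circ\Phi\big)\det D\Phi=0.$$
Lemma 3 gives part (a). ■

**Example 3.** Let $r$ take one or two consecutive positive integer values, with $Er=1/\rho$. Let $\sigma:\mathbb R_+\to\mathbb R_+$ be smooth and non-decreasing, zero near 0, equal to the identity on $[1,2]$, and constant beyond 3. In polar coordinates, define
$$\Phi_r(R,\vartheta)=(\sigma(R),\,r\vartheta),\qquad\beta\cdot dw=\chi(R)\,d\vartheta,$$
where $\chi$ is smooth, not identically zero, and supported in $(1,2)$. The field $\beta$ is not a gradient. Since $\chi\circ\sigma=\chi$, we have $D\Phi_r^\top\beta\circ\Phi_r=r\beta$, and so (11) vanishes. Lemma 3 gives a non-optimal policy. By Theorem 2(iii), its entropy is at least $\ln(1/\rho)$.

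For the reverse inequality, fix a compact invariant set $S$ and a mesh $\tau>0$. We classify initial states in three ways.

1. The radius at date $t$ is bounded and non-decreasing in the initial radius. So the list $(\lfloor R_t/\tau\rfloor)_{t\le T}$ takes at most a constant times $T+1$ values. Classify states by this list.
2. Divide the initial angles into arcs of length at most $\tau/(r_1\cdots r_T)$.
3. Divide the initial values of $\lambda$ into intervals of length $\tau$.

Two states that agree in all three classifications have $w$-paths within a constant times $\tau$ of each other up to date $T$. Since $\alpha<1$ and $k$ is continuous, the distance between their $\lambda$-paths also tends to zero with $\tau$, uniformly in $T$. Hence, for each $\varepsilon>0$, $N_T(S,\varepsilon)$ is at most a constant times $(T+1)\,r_1\cdots r_T$. The expectation of this product is $(T+1)\rho^{-T}$. So $h(c)\le\ln(1/\rho)$, which proves part (b). ■

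## 6 Conclusion

Under the assumptions of Section 2, integrability of shadow prices is exactly what separates the optimal policy from other continuous solutions of the Ramsey-Euler equations, whether or not production is concave. In the smooth settings of Theorem 2, a solution that is not optimal must either fail to be persistent or have entropy at least equal to the discount rate. Both kinds of failure occur.

Some questions remain open. Theorem 2 does not cover merely continuous policies under general shocks, and we have shown its bound to be exact only in case (iii). We also do not treat corner solutions, or technologies in which a given input vector can be allocated among several uses.

## 7 Appendix

**Proof of Lemma 1.** By (R.1), (T.1) and the continuity of $p$, the function $q$ is continuous and takes values in $P$. So $Y:P\to P$ is continuous. Condition (RE) says that $Y(x(y))=y$. Thus $x(\cdot)$ is injective, and its image is open by invariance of domain. The image equals $\{\xi\in P:x(Y(\xi))=\xi\}$, so it is also closed in $P$. Since $P$ is connected, the image is all of $P$. ■

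**Proof of Lemma 3.** We may assume that $\nu\le\alpha/6$. Let $m=1/(1-\alpha\rho)$, so that $m-1=\alpha\rho m$.

**Step 1: The policy.** Fix $0<\ell\le(m-1)/4$. For $z\in\Delta$ and small $\varepsilon>0$, put $w=z/\varepsilon$ and
$$\mu(z)=\ell\Big[\frac{w}{\sqrt{1+|w|^2}}+\varepsilon^2\beta(w)\Big]\in\Delta .$$
Then $|\mu|\le2\ell$. Define
$$c_i(y)=\frac{y_i}{m+\mu_i(z)},\qquad z=\Pi\ln y.$$
This policy is smooth and interior, and its saving rates are bounded away from zero. Its prices satisfy
$$p\cdot dy=m\,d(e\cdot\ln y)+\mu\cdot dz .$$
They are not integrable, because $w/\sqrt{1+|w|^2}$ is a gradient and $\beta$ is not.

**Step 2: The composition of investment.** We have $\Pi\ln x(y)=X(z)$, where
$$X(z)=z+H(\mu(z)),\qquad H(\mu)=\Pi\Big(\ln\Big(1-\frac1{m+\mu_i}\Big)\Big)_{i=1}^3 .$$
For $|\mu|\le(m-1)/2$, the derivative $DH$ is symmetric on $\Delta$, with eigenvalues between two positive constants. For $v\in\Delta$,
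$$v\cdot D\mu\,v\ge\Big[\frac\ell\varepsilon(1+|w|^2)^{-3/2}-\ell\varepsilon\sup\|D\beta\|\Big]|v|^2.$$
Now $DX=DH\,\big((DH)^{-1}+D\mu\big)$. So for small $\varepsilon$ the matrix $DX$ is invertible, and
$$\|DX(z)^{-1}\|\le\frac{A}{1+(\ell/\varepsilon)(1+|w|^2)^{-3/2}},\tag{12}$$
with $A$ independent of $\varepsilon$. Since $X(z)-z$ is bounded, $X$ is a proper local diffeomorphism of the plane, and hence a diffeomorphism.

Define $\varphi_r:\Delta\to\Delta$ by $\varphi_r(X(z))=\varepsilon\Phi_r(z/\varepsilon)$. Its derivative at $X(z)$ is $D\Phi_r(w)\,DX(z)^{-1}$. Both factors are bounded. The first is small for large $|w|$. By (12), the second tends to zero as $\varepsilon\to0$, uniformly for bounded $w$. Thus $\sup\|D\varphi_r\|\to0$ as $\varepsilon\to0$.

**Step 3: The technology.** Consider the vector field
$$\Xi=\mu\circ X^{-1}-\rho E\big[D\varphi_r^\top\,\mu\circ\varphi_r\big].$$
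Pulling the associated differential form back by $X$ gives
$$\mu\cdot dH(\mu)+\Big(\mu(z)\cdot dz-\rho E\big[\mu(z')\cdot dz'\big]\Big),\qquad z'=\varepsilon\Phi_r(z/\varepsilon).$$
The first term equals $\sum_i\mu_i\,d\ln\big(1-1/(m+\mu_i)\big)$, so it is exact. The second is exact by the hypothesis on (11). Hence $\Xi=3\rho m\nabla b$ for a smooth function $b$ on $\Delta$. Define
$$\ln f(x,r)=\Big[\frac\alpha3\,e\cdot\ln x+b(\Pi\ln x)\Big]e+\varphi_r(\Pi\ln x).$$
This function is homogeneous of degree $\alpha$, and it gives the stated laws of motion for $w$ and $\lambda$. Its matrix of elasticities is
$$M_r=\frac\alpha3ee^\top+e\,\nabla b^\top+D\varphi_r\,\Pi .$$
Once $\|D\varphi_r\|\le1$, we have $|\Xi|\le4\ell$. Choosing first $\ell$ and then $\varepsilon$ small therefore puts every entry of $M_r$ within $\nu$ of $\alpha/3$.

All elasticities are then at least $\alpha/6$. So $f$ extends continuously by zero to the boundary, and (T.1) and (U.3) hold. Homogeneity gives (T.2), and Remark 1 gives persistence. Finally, $M_re=\alpha e$, and $\Pi M_r=D\varphi_r$ on $\Delta$. Hence $\det M_r=\alpha\det D\varphi_r$, which proves the assertion about regularity.

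**Step 4: The Ramsey-Euler equations.** Multiply the $i$-th equation in (RE) by $x_i$. The system becomes
$$(m-1)e+\mu(z)=\rho E\big[M_r^\top(me+\mu(z'))\big],\qquad z'=\varphi_r(X(z)).$$
The right side equals
$$\alpha\rho m\,e+3\rho m\nabla b(X(z))+\rho E\big[D\varphi_r(X(z))^\top\mu(z')\big].$$
By the definitions of $m$ and $\Xi$, this is $(m-1)e+\mu(z)$. So $c$ is a Ramsey-Euler policy. By Step 1 and Theorem 1, it is not optimal. ■
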